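# The price of consensus: sublinear communication requires exponential local training in decentralized nonconvex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized learning asks for models that are both stationary and in consensus. Multiple local training (MLT) and compressed communication (CC) reduce the traffic needed for this, but for general smooth nonconvex objectives every known guarantee leaves it at least proportional to the dimension $d$. We ask whether a better local optimizer can remove this dependence when all agents sample from the same distribution.

For convex objectives, polynomially many local samples suffice and no communication is needed. For nonconvex objectives, we prove that with $o(d)$ received bits per agent the optimal dimension-free sample complexity is
$$\frac{\sigma^2}{\epsilon^2}\exp\Big(\Theta\Big(\frac{L\Delta}{\epsilon^2}\Big)\Big).$$
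Below this threshold, the product of received bits and local samples must be $\widetilde\Omega(d\sigma^2/\epsilon^2)$. A single message attains this up to factors polynomial in $L\Delta/\epsilon^2$ and logarithmic in the number of agents.

The lower bound holds for every optimizer, compressor and network, with shared randomness and unlimited computation. It also shows that, for every optimizer, the average of two separately trained stationary models can be worse than the initialization.

## 1 Introduction

A decentralized method ends with one model at each agent. It succeeds if the average model is nearly stationary and the individual models are close to that average. Communication therefore has two roles: it pools the agents' data, and it keeps their models together.

There are two standard ways to communicate less. With MLT, agents take many local steps between exchanges (McMahan et al., 2017; Stich, 2019). With CC, they shorten each message (Koloskova et al., 2019). Singh et al. (2021) combine the two for momentum SGD. The LoDAdaC framework of Liu et al. (2026) admits a broad class of adaptive local optimizers and aims at a multiplied reduction of communication. Its authors identify the simultaneous control of stationarity and consensus as the main analytical difficulty.

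Suppose all agents sample from one distribution and can afford to train alone. Pooling is then unnecessary, and only consensus remains. On a convex objective, gradient steps are nonexpansive, so agents with accurate gradients stay together in silence. On a nonconvex objective, each gradient step may double their distance. This could be a defect of gradient descent that preconditioning, proximal anchoring, shared perturbations or a few correcting bits would cure. This leads to the following question:

> **(Q)** *Can some local optimizer and compressor reach stationarity and consensus with polynomial local training and with communication sublinear in the model size?*

### 1.1 Contributions

We answer (Q) negatively and determine the optimal exponent up to a constant factor.

1. **An exponential lower bound.** With $o(d)$ bits per agent, the dimension-free sample complexity is $e^{\Theta(L\Delta/\epsilon^2)}\sigma^2/\epsilon^2$. This holds even if the models may disagree by a distance of order $\sqrt{\Delta/L}$. The exponential factor in the stability analysis of gradient descent is thus unavoidable for all algorithms.
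2. **An exchange rate between MLT and CC.** Below the exponential threshold, $N$ local samples reduce the necessary traffic to about $d\sigma^2/(N\epsilon^2)$ bits and no further. The upper and lower bounds agree up to polynomial factors in $L\Delta/\epsilon^2$ and a logarithm of the number of agents.
3. **Failure of model averaging.** In the regime of the lower bound, the average of two stationary models has loss at least $f(0)+\Omega(\Delta)$, whichever optimizer produced them.

The main technical contribution is a smooth landscape on which approximate agreement about a stationary point implies exponentially precise agreement about a $p$-dimensional statistical estimate, where $p$ is almost $d$. The landscape is known to the agents except for a linear term.

### 1.2 Problem formulation and technical assumptions

We consider $n\ge2$ agents on a connected graph. They start at $0$ and solve
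$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_{\xi\sim\mathcal D}[F(x,\xi)].$$

**Assumption 1.** The function $f$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.

**Assumption 2.** All samples are independent. For every $x$, $\mathbb E\nabla F(x,\xi)=\nabla f(x)$ and $\mathbb E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma^2$, where $\sigma>0$.

Identical distributions are a special case of the usual decentralized problem, so the lower bound applies to that problem too. Corollary 3.1 covers bounded stochastic gradients, which Liu et al. (2026) assume.

### 1.3 Notations and definitions

Vector norms are Euclidean and logarithms are natural. The letters $c,C$ denote positive absolute constants. For outputs $X=[x_1,\dots,x_n]$, let $\bar x$ be their mean and $\|X_\perp\|^2=\sum_i\|x_i-\bar x\|^2$. If each agent draws $N$ samples, we write
$$H:=\frac{L\Delta}{\epsilon^2},\qquad M:=2+\frac{N\epsilon^2}{\sigma^2}.$$

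**Definition 1.1.** $X$ is an *$(\epsilon,r)$-stationary point* if $\|\nabla f(\bar x)\|\le\epsilon$ and $\frac1n\|X_\perp\|^2\le r^2$.

Liu et al. (2026) require $\mathbb E[\|\nabla f(\bar x)\|^2+\frac1n\|X_\perp\|^2]\le\epsilon^2$. By Markov's inequality, such an $X$ is $(2\epsilon,2\epsilon)$-stationary with probability at least $3/4$.

## 2 Related work

We review earlier guarantees, earlier lower bounds, and the sources of our tools.

### 2.1 MLT and CC in distributed learning

Analyses of MLT and CC control the consensus error through repeated mixing (Basu et al., 2019; Koloskova et al., 2020; Singh et al., 2021; Liu et al., 2026). Under strong convexity and further regularity, averaging once at the end can suffice (Zhang et al., 2013). Zhang et al. (2016) give nonconvex examples where this fails for SGD. Frankle et al. (2020) observe loss barriers between neural networks trained from one initialization. These works concern particular optimizers.

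### 2.2 Lower bounds in distributed learning

For $\sigma\ge\epsilon$, one agent needs $\Theta(H\sigma^2/\epsilon^2)$ stochastic gradients to find a stationary point (Arjevani et al., 2023). Huang et al. (2022) prove distributed lower bounds for prescribed compressor classes.

The closest results for identical distributions are those of Tyurin (2025, 2026), which treat restricted algorithms that transmit sparsified vectors. They do not require consensus, so they never exceed the cost of one agent running SGD alone. Likewise, bit lower bounds for distributed estimation (Braverman et al., 2016) do not apply once each agent has enough data of its own.

### 2.3 Reproducibility and agreement

Hardt et al. (2016) analyze the growth of perturbations along SGD. Ahn et al. (2022) determine how far apart two runs of a convex optimization method must be. Requiring *identical* outputs is called replicability (Impagliazzo et al., 2022). It has a dimension-dependent cost already for mean estimation (Hopkins et al., 2024), whereas *approximate* agreement on a mean is free (Hopkins et al., 2025). We show that nonconvexity removes this distinction until the sample size is exponential.

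Lemma 3.2 is a metric variant of known limits on generating common randomness (Bogdanov and Mossel, 2011; Guruswami and Radhakrishnan, 2016). Its proof uses the walk inequality of Blakley and Roy (1965). Huang and Sellke (2025) use a related positivity argument against stable algorithms.

Our landscape uses random Fourier features (Rahimi and Recht, 2007), a multiscale embedding in the spirit of Assouad (1983), and the regularization of Lasry and Lions (1986). The upper bounds combine standard tools, notably the one-shot Wyner–Ziv code of Li and Anantharam (2021).

| Setting | Consensus | Bits per agent | Samples per agent |
|---|---|---|---|
| Nonconvex, SGD alone | no | $0$ | $\Theta(H\sigma^2/\epsilon^2)$ |
| Nonconvex, SQuARM-SGD and LoDAdaC | yes | at least order $d$ | $O(1/(n\epsilon^4))$ as $\epsilon\to0$ |
| Convex, Theorem 3.2(i) | yes | $0$ | $O(H^3\sigma^2/\epsilon^2)$ |
| **Nonconvex, best protocol (this paper)** | yes | $o(d)$ | $e^{\Theta(H)}\sigma^2/\epsilon^2$ |

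*Table 1: Comparison for identical distributions and $\sigma\ge\epsilon$. The last row concerns sample bounds independent of $d$.*

## 3 The limits of decentralized methods with MLT and CC

### 3.1 A unified algorithmic framework

**Definition 3.1.** In an *$(N,b)$-protocol*, each agent draws at most $N$ samples and receives at most $b$ bits in total. Agent $i$ outputs a measurable function
$$x_i=A_i(\mathcal R,\xi_i^1,\dots,\xi_i^N,\pi_i).$$
Here $\mathcal R$ contains all shared and private coins, and $\pi_i\in\{0,1\}^b$ encodes everything the agent receives, including any information carried by timing.

In the lower bound, agents know the loss $F$ and see the samples themselves. The strings $\pi_i$ may even be written by a helper who knows $f$ and all samples. The definition therefore covers adaptive, variance-reduced and higher-order optimizers, with any compressor and topology.

The upper bounds use only stochastic gradients and are attained by Algorithm 1. In it, $U_P$ is a sample from $P$ selected by a shared Poisson process, as described in Appendix C.

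> **Algorithm 1: Local training with no message (mode A) or one message (mode B)**
>
> **Input:** $T=\lceil64H\rceil$, a batch size $K$, and, for mode B, a label length $\ell$ and $\varsigma^2=\epsilon^2/(64d)$.
>
> Set $x_i^0=0$. For $t=0,\dots,T-1$, each agent $i$ does the following.
>
> 1. Draw $K$ stochastic gradients at $x_i^t$.
> 2. In mode A, let $z_i^t$ be their mean.
> 3. In mode B, let $\hat g_i^t$ be their geometric median of means.
>    - Agent 1 sets $(z_1^t,j^t)=U_P$ with $P=\mathcal N(\hat g_1^t,\varsigma^2I)\otimes\mathrm{Unif}\{0,1\}^\ell$.
>    - Agent $i>1$ reads $j^t$ and sets $(z_i^t,j^t)=U_Q$ with $Q=\mathcal N(\hat g_i^t,\varsigma^2I)\otimes\delta_{j^t}$.
> 4. Set $x_i^{t+1}=x_i^t-z_i^t/L$.
>
> **Output:** $x_i^\iota$, for a shared uniform index $\iota\in\{0,\dots,T-1\}$.

In mode B, agent 1 can finish first and send all labels as one message along a spanning tree. Thus $b=T\ell$.

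### 3.2 Complexity analysis

We first state the geometric lemma and the agreement lemma, and then the two main theorems. All proofs are in the appendices.

**Lemma 3.1.** There are absolute constants $C_0,m_0\ge1$, $c_0>0$ and $\kappa_0\ge\epsilon_0>0$ with the following property. For all integers $m\ge m_0$, $p\ge1$ and $d\ge C_0pm^2$, there are a function $\Phi:\mathbb R^d\to\mathbb R$, a coordinate projection $\Pi:\mathbb R^d\to\mathbb R^p$ and a Borel map $D:\mathbb R^d\to\mathbb R^p$ such that
$$\Phi_\theta(x):=\Phi(x)-\kappa_0\langle\theta,\Pi x\rangle$$
satisfies the following.

**(i)** If $\|\theta\|\le3$, then $\Phi_\theta$ is $C_0$-smooth, $\|\nabla\Phi_\theta\|\le C_0\sqrt m$, and $\Phi_\theta(0)-\inf\Phi_\theta\le C_0m$.

**(ii)** If $\|\theta\|\le2$ and $\|\nabla\Phi_\theta(x)\|\le\epsilon_0$, then $\|D(x)-\theta\|\le1/5$, and for every $x'$,
$$\|x'-x\|\le\sqrt m/40\quad\Longrightarrow\quad\|D(x')-D(x)\|\le2^{-m/2}.$$

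**(iii)** If $\|\theta\|\le2$ and the gradients of $\Phi_\theta$ at $x$ and $x'$ both have norm at most $\epsilon_0$, then
$$\Phi_\theta\Big(\frac{x+x'}2\Big)\le\Phi_\theta(0)+c_0m\quad\Longrightarrow\quad\|D(x')-D(x)\|\le2^{-m/2}.$$

The map $D$ does not depend on $\theta$. Agents near a common stationary point can therefore compute almost identical estimates of $\theta$. The next lemma shows that this is unlikely without communication.

**Lemma 3.2.** Let $\theta\sim\mathcal N(0,I_p/p)$. Given $\theta$, let $Y,Y'$ be independent with law $\mathcal N(\theta,\nu^2I_p/p)$, and put $M'=1+\nu^{-2}$. For any Borel maps $A,A':\mathbb R^p\to\mathbb R^p$, the event
$$\|A(Y)-\theta\|\le\tfrac14,\qquad\|A'(Y')-\theta\|\le\tfrac14,\qquad\|A(Y)-A'(Y')\|\le\tfrac1{12M'}\tag{1}$$
has probability at most $\exp(-p/(140M'))$.

**Theorem 3.1.** There is an absolute constant $c>0$ such that the following holds. Suppose $N\ge1$,
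$$\log M\le cH,\qquad b+1\le\frac{c\,d}{M\log^2M}.\tag{2}$$
For every $n\ge2$ and every $(N,b)$-protocol, there is an instance satisfying Assumptions 1–2, with additive Gaussian gradient noise, on which both statements below hold with probability at least $1-\exp(-cd/(M\log^2M))\ge1-1/e$.

**(i)** The output is not $(\epsilon,r)$-stationary for
$$r=\frac{c\,\Delta}{\epsilon\sqrt{\log M}}\ \ge\ \sqrt{\frac{c\Delta}{L}}.$$

**(ii)** If $\|\nabla f(x_1)\|\le\epsilon$ and $\|\nabla f(x_2)\|\le\epsilon$, then $f\big(\frac{x_1+x_2}2\big)>f(0)+c\Delta$.

**Theorem 3.2.** Let Assumptions 1–2 hold and $H\ge1$. With suitable parameters, Algorithm 1 has each of the following guarantees with probability at least $3/4$.

**(i)** Let $r>0$ and $\epsilon_r=\min\{\epsilon,Lr\}$. Mode A returns an $(\epsilon,r)$-stationary point with
$$b=0,\qquad N\le e^{CH}(1+\sigma^2/\epsilon_r^2).$$
If $f$ is convex, $N=O(H+H^3\sigma^2/\epsilon_r^2)$ suffices.

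**(ii)** Let $\Lambda=\log(2nH)$ and $N\ge CH\Lambda(1+\sigma^2/\epsilon^2)$. Mode B returns an $(\epsilon,0)$-stationary point with
$$b=O\big(H\Lambda\,(1+dH/M)\big).$$

### 3.3 Exponential local training, communication reduction, and model averaging

**Exponential local training.** Fix $\sigma\ge\epsilon$, let $H$ exceed an absolute constant, and let $\epsilon/L\le r\le\sqrt{c\Delta/L}$. Let $N^\star$ be the smallest $N$, independent of $d$, for which protocols with $b=o(d)$ find an $(\epsilon,r)$-stationary point with probability at least $1/2$ in every dimension. The second condition in (2) holds for large $d$, so the first must fail. Together with Theorem 3.2(i), this gives
$$N^\star=\frac{\sigma^2}{\epsilon^2}\,e^{\Theta(L\Delta/\epsilon^2)}.$$

**The limit of communication reduction.** For the same $r$, let $b^\star(N)$ be the least number of bits sufficient with $N$ samples. If $N$ is as in Theorem 3.2(ii) and $M\le\min\{d,e^{cH}\}$, then
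$$\frac{c}{\log^2M}\cdot\frac dM\ \le\ b^\star(N)+1\ \le\ CH^2\Lambda\cdot\frac dM.$$
Additional local training can thus push total traffic below one bit per parameter. Up to the displayed factors, the saving is only proportional to the extra training.

**Model averaging and reproducibility.** Take $n=2$ and $b=0$. The agents are then two runs of one algorithm with the same seed and independent gradient noise. Under (2), if both runs reach stationary points, their average is worse than the initialization with the stated probability. No choice of optimizer guarantees linear mode connectivity on this function class.

**Bounded gradients and nearly identical objectives.** The lower bound does not depend on unbounded noise, or even on sampling.

**Corollary 3.1.**

**(i)** If also $d\ge C\log^2M\log(4N)$, Theorem 3.1 holds with bounded noise and $\|\nabla F(x,\xi)\|\le\sqrt{L\Delta}+2\sigma$ everywhere.

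**(ii)** There is an absolute $c'>0$ such that the following holds when $0<\zeta\le\epsilon$ and $\log(2\epsilon/\zeta)\le c'H$. Suppose agent $i$ knows its own objective $f_i$ completely. Suppose all $f_i$ and $f=\frac1n\sum_if_i$ satisfy Assumption 1, and $\sup_x\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$. Any protocol that finds an $(\epsilon,\sqrt{c'\Delta/L})$-stationary point with probability at least $1/2$ on all such inputs has
$$b+1\ge\frac{c'\,d\,\zeta^2}{\epsilon^2\log^2(2\epsilon/\zeta)}.$$

## 4 Conclusions and Discussions

Consensus has a cost of its own in nonconvex learning. Even when every agent can solve the problem alone, the agents must pay either a dimension-dependent amount of communication and sampling, or an exponential amount of local training.

Three limitations remain. The bounds on $b^\star(N)$ differ by a polynomial in $H$ and a logarithm of $n$. Mode B is efficient in samples and bits, but we do not bound its running time. Finally, the hard landscape is a worst-case construction with large constants. It would be useful to identify conditions weaker than convexity that exclude it and hold for neural networks.

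## A The hard landscape: proof of Lemma 3.1

We build a valley with coordinates $(s,h)$. A point at depth $h$ records $s\in\mathbb R^p$ at about $h$ dyadic scales, each in its own block of coordinates. We first show that approximate stationary points lie near the valley floor. We then add a potential that forces $h\approx m$ and $s/m\approx\theta$.

### A.1 The valley

**Lemma A.1.** For $0<\tau\le1/100$ and $B\ge2$, there is a smooth $3$-Lipschitz map $\varphi$ from $\mathbb R^p$ to the unit sphere of $\mathbb R^{2p'}$, with $p'\le C\tau^{-2}p\log(B/\tau)$, such that
$$\big|\langle\varphi(s),\varphi(s')\rangle-e^{-\|s-s'\|^2/2}\big|\le\tau\qquad\text{whenever }\|s-s'\|\le B.\tag{3}$$

*Proof.* Draw $p'\ge p$ standard Gaussian vectors $\omega_j$, and let
$$\varphi(s)=p'^{-1/2}\big(\cos\langle\omega_j,s\rangle,\ \sin\langle\omega_j,s\rangle\big)_{j\le p'}.$$
With probability at least $1-e^{-p'/2}$, the matrix with rows $\omega_j$ has operator norm at most $3\sqrt{p'}$. Then $\varphi$ is $3$-Lipschitz, and the error in (3) is a $4$-Lipschitz function of $s-s'$.

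At a fixed value of $s-s'$, Hoeffding's inequality bounds the probability of an error above $\tau/2$ by $2e^{-p'\tau^2/8}$. A union bound over a $(\tau/8)$-net of size at most $(1+16B/\tau)^p$ completes the proof. ∎

Let $\eta>0$ be a small constant to be fixed later. Take $\tau=\eta^6$ and $B=8m2^m$.

Let $a(t)=\sin^2(\pi t/4)$ on $[0,2]$, with $a=0$ to the left and $a=1$ to the right. Then $0\le a'\le1$ and $a'$ is $2$-Lipschitz. On $[1/2,3/2]$ we have $a\ge1/7$ and $a'\ge1/2$.

Write $a_k(h)=a(h-k)$ and $\varphi_k(s)=\varphi(2^ks)$. On $Z=\{\|s\|\le4m\}\times[-m,m]$, define
$$\Psi(s,h)=\tfrac18\big(a_k(h)\varphi_k(s)\big)_{k=0}^m,\qquad P(s,h)=\big(s,h,\Psi(s,h)\big),\qquad S=P(Z).$$
Note that $0\in S$, $\|\Psi\|\le\sqrt{m+1}/8$ and $\|\partial_hP\|\le2$. We smooth the squared distance to $S$ by setting
$$g(w)=\max_y\Big\{\tfrac12\operatorname{dist}(y,S)^2-\|y-w\|^2\Big\}.$$

**Lemma A.2.** The function $g$ is $2$-smooth, and $\frac12\operatorname{dist}(w,S)^2\le g(w)\le\operatorname{dist}(w,S)^2$. The maximizer $y$ is unique, and
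$$\nabla g(w)=2(y-w)=y-q,$$
where $q$ is a convex combination of points of $S$ nearest to $y$.

*Proof.* The function $\psi(y)=\max_{o\in S}\{\langle y,o\rangle-\frac12\|o\|^2\}$ is convex, and $\partial\psi(y)$ is the convex hull of the points of $S$ nearest to $y$. Expanding the squares gives
$$g(w)=\|w\|^2-\min_y\Big\{\psi(y)+\tfrac12\|y-2w\|^2\Big\}.$$
Hence $y=\operatorname{prox}_\psi(2w)$, $q:=2w-y\in\partial\psi(y)$, and $\nabla g(w)=2y-2w$. Smoothness follows because $2\operatorname{prox}_\psi-I$ is nonexpansive.

Taking $y=w$ gives the lower bound on $g$. The upper bound follows from $\operatorname{dist}(y,S)\le\operatorname{dist}(w,S)+\|y-w\|$. ∎

Given $w$, put $R=\operatorname{dist}(y,S)$. Write $q=\mathbb EP(z)$, where $z=(s,h)$ takes finitely many values in $Z$, each with $\|y-P(z)\|=R$. Let $\bar z=(\bar s,\bar h)=\mathbb Ez$. Since $\bar z\in Z$,
$$R\le\|y-P(\bar z)\|\le\|\nabla g(w)\|+\|\mathbb E\Psi(z)-\Psi(\bar z)\|.\tag{4}$$

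**Lemma A.3.** There are absolute constants $\eta_0,C_1>0$ such that, if $\eta\le\eta_0$ and $\|\nabla g(w)\|\le\eta$, then some $z_*=(s_*,h_*)\in Z$ satisfies the following.

**(i)** $\|w-P(z_*)\|\le3\eta$.

**(ii)** The number $\langle\nabla g(w),\partial_hP(z_*)\rangle$ is at most $C_1\eta^2$ if $h_*\le m-1$, and at least $-C_1\eta^2$ if $h_*\ge-m+1$.

**(iii)** If $h_*\le0$, then $\langle\nabla g(w),(s'-s_*,0,0)\rangle\le0$ for all $\|s'\|\le4m$.

*Proof.* Constants in this proof do not depend on $\eta$, $m$ or $p$. Let $z_*$ be a value of $z$ with the largest $h$. Since each $P(z)$ is nearest to $y$,
$$\langle y-P(z),\partial_hP(z)\rangle\ \text{ is }\ge0\text{ if }h>-m,\quad\text{and }\le0\text{ if }h<m.\tag{5}$$
Put $\delta=|h-h_*|+2^{\max\{h_*,1\}}\|s-s_*\|$. We first prove that
$$R\le2\eta,\qquad\text{and}\qquad\delta\le C\eta\ \text{ for every value of }z.\tag{6}$$

Suppose $h_*\le1$. On $\{h\le1\}$ only block $k=0$ can be nonzero, so $\Psi$ is $\frac12$-Lipschitz there. Also $\mathbb E\|z-\bar z\|^2\le\mathbb E\|P(z)-q\|^2\le R^2$. Thus (4) gives $R\le\eta+R/2$. Since $\|z-z_*\|\le2R$, (6) follows.

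Now suppose $h_*>1$. Choose $j\in\{0,\dots,m\}$ with $h_*-j\in[1/2,3/2]$.

*Step 1: $R\le C\sqrt\eta$.* By (5) and $\|y-q\|\le\eta$,
$$\mathbb E\langle P(z_*)-P(z),\partial_hP(z_*)\rangle\le2\eta.$$
The quantity under the expectation equals
$$(h_*-h)+\frac1{64}\sum_ka_k'(h_*)\Big[a_k(h_*)-a_k(h)\langle\varphi_k(s),\varphi_k(s_*)\rangle\Big].$$
Every term is nonnegative because $h\le h_*$. By (3), the bracket for $k=j$ is at least
$$a_j(h_*)\big(1-e^{-4^j\|s-s_*\|^2/2}-\tau\big).$$
The whole expression is therefore at least $c\min\{1,\delta^2\}-\tau$, which gives $\mathbb E\min\{1,\delta^2\}\le C\eta$.

Only blocks $k<h_*$ are nonzero, and $\varphi_k$ is $3\cdot2^k$-Lipschitz. Hence $\|P(z)-P(z_*)\|\le\min\{C\delta,2R\}$. Splitting according to whether $\delta\le1$, we obtain
$$R\le\eta+\mathbb E\|P(z)-P(z_*)\|\le\eta+C\sqrt\eta+CR\eta.$$
For small $\eta_0$, this yields $R\le C\sqrt\eta$.

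*Step 2: all values of $z$ are close to $z_*$.* We have $|h-h_*|\le2R$. Block $j$ of $P(z)-P(z_*)$ also has norm at most $2R$, and $a_j(h_*)\ge1/7$. Therefore $\|\varphi_j(s)-\varphi_j(s_*)\|\le CR$. By (3),
$$1-e^{-4^j\|s-s_*\|^2/2}\le CR^2+\tau.$$
The right side is small by Step 1. Thus $\delta\le\delta_0:=C(R+\eta)$, and we may assume $\eta\le\delta_0\le1/2$.

*Step 3: the error in (4) is quadratic.* For $k<h_*$, put $\chi_k=2^k(s-\bar s)$. This vector has mean zero and norm at most $r_k:=2^{k+1-h_*}\delta_0$. Eight times block $k$ of $\mathbb E\Psi(z)-\Psi(\bar z)$ equals
$$\mathbb E\big[(a_k(h)-a_k(\bar h))(\varphi_k(s)-\varphi_k(\bar s))\big]+\big(\mathbb Ea_k(h)-a_k(\bar h)\big)\varphi_k(\bar s)+a_k(\bar h)\big(\mathbb E\varphi_k(s)-\varphi_k(\bar s)\big).$$
The first two terms vanish unless $k>h_*-3$, and each has norm at most $C\delta_0^2$.

For the third term, let $\beta_k=\|\mathbb E\varphi_k(s)-\varphi_k(\bar s)\|$, and let $\chi_k'$ be an independent copy of $\chi_k$. By (3) and $1-t\le e^{-t}\le1-t+t^2/2$ for $t\ge0$,
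$$\beta_k^2\le\mathbb Ee^{-\|\chi_k-\chi_k'\|^2/2}-2\,\mathbb Ee^{-\|\chi_k\|^2/2}+1+3\tau\le2r_k^4+3\tau.$$
The quadratic terms cancel because $\mathbb E\|\chi_k-\chi_k'\|^2=2\mathbb E\|\chi_k\|^2$. We also have $\beta_k\le3r_k$, so
$$\beta_k^2\le2r_k^4+\min\{3\tau,9r_k^2\}\le2r_k^4+6\sqrt\tau\,r_k.$$
Summing the geometric series and using $\sqrt\tau=\eta^3\le\delta_0^3$ gives $\sum_k\beta_k^2\le C\delta_0^4$. Now (4) and Step 1 imply
$$R\le\eta+C(R+\eta)^2\le\eta+C\sqrt\eta\,(R+\eta).$$
For small $\eta_0$ we get $R\le2\eta$. With Step 2, this proves (6).

We now deduce the three claims. Claim (i) follows from $\|w-y\|\le\eta/2$ and $R\le2\eta$.

For (ii), the vectors $\partial_hP(z)$ and $\partial_hP(z_*)$ differ only in blocks with $h_*-3<k<h_*$, and their distance is at most $C\delta$. By (6),
$$\big|\langle y-q,\partial_hP(z_*)\rangle-\mathbb E\langle y-P(z),\partial_hP(z)\rangle\big|\le C\eta^2.$$
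Since $h_*-4\eta\le h\le h_*$, the claim follows from (5).

For (iii), all points $P(z)$ lie in the convex set $\{(s,h,0):(s,h)\in Z,\ h\le0\}\subset S$. Each therefore equals the projection of $y$ onto this set. So $q=P(z_*)$, and (iii) is the variational inequality for the projection. ∎

### A.2 A switch with no neutral equilibrium

Deep in the valley, approximate stationarity says almost nothing about forces on $s$. A point with a wrong $s$ must therefore be pushed back to small $h$. Simply reversing the slope in $h$ would create stationary points where the slope changes sign. We avoid them with an angular variable that is never stationary when that slope vanishes.

Let $\mathrm{hub}(v)=\frac12\|v\|^2$ for $\|v\|\le3$, and $\mathrm{hub}(v)=3\|v\|-\frac92$ otherwise. Its gradient is the projection onto the ball of radius $3$. Fix a smooth $\lambda:[0,\infty)\to[-1,1]$ with $\lambda=1$ on $[0,1/32]$ and $\lambda=-1$ on $[1/16,\infty)$.

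For $u,v\in\mathbb R^p$ and $t,\alpha\in\mathbb R$, put $e=u-v$ and
$$V_\theta=B_2\big(\mathrm{hub}(v)-\langle\theta,v\rangle\big)+B_1\sqrt{1+\|e\|^2}-\tfrac12\sin2\alpha-2\lambda(\|e\|)\sin\alpha-\tfrac1{20}\cos\alpha\sin t,$$
where $B_1=33(1+2\|\lambda'\|_\infty)$ and $B_2=16(2B_1+1)$. Then $\|\nabla_uV_\theta\|\le2B_1$, and
$$\nabla_uV_\theta=\beta\,e/\|e\|\ \text{ for some }\beta\ge1,\qquad\text{whenever }\|e\|\ge1/32.\tag{7}$$
For $\|\theta\|\le3$, one absolute constant $B_3$ bounds $\|\nabla V_\theta\|$, the smoothness constant of $V_\theta$, and $V_\theta(0)-\inf V_\theta$.

Choose an absolute constant $\kappa>0$ so small that $\eta:=2\kappa(B_3+1)$ satisfies
$$\eta\le\min\{\eta_0,10^{-6}\},\qquad C_1\eta^2\le\kappa/1000.$$
Put $\epsilon_0=\kappa/1000$ and $\kappa_0=\kappa B_2$.

Write $x=(w,mv,m\alpha)$, where the first $p+1$ coordinates of $w$ are $(mu,mt)$. Define $\Pi x=mv$ and
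$$\Phi_\theta(x)=G(w)+\kappa m\,V_\theta(u,t,v,\alpha),\qquad G=2m\big(\sqrt{1+g/m}-1\big).$$
By Lemma A.1, this uses $O(pm^2)$ coordinates. The function ignores any further coordinates.

**Lemma A.4.** If $\|\theta\|\le2$ and $\|\nabla\Phi_\theta(x)\|\le\epsilon_0$, then some $s_*$ with $\|s_*\|\le4m$ satisfies
$$\|w-P(s_*,m)\|\le3,\qquad\|s_*/m-\theta\|\le1/6.$$

*Proof.* We have $\|\nabla G(w)\|\le\epsilon_0+\kappa B_3\le\eta/2$, where $\nabla G=\nabla g/\sqrt{1+g/m}$. By (4),
$$g(w)\le R^2/2\le\|\nabla g(w)\|^2+m.$$
Hence $\|\nabla g\|^2\le\frac{\eta^2}4(2+\|\nabla g\|^2)$, which gives $\|\nabla g(w)\|\le\eta$. Let $z_*$ be as in Lemma A.3.

Pair $\nabla_w\Phi_\theta$ with $\partial_hP(z_*)$, whose first $p+1$ coordinates are $(0,1)$ and whose norm is at most $2$. Lemma A.3(ii) yields
$$h_*\le m-1\ \Rightarrow\ \partial_tV_\theta\ge-\tfrac3{1000},\qquad h_*\ge-m+1\ \Rightarrow\ \partial_tV_\theta\le\tfrac3{1000}.\tag{8}$$

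Stationarity in $v$ gives $\|\nabla\mathrm{hub}(v)-\theta\|\le(2B_1+1)/B_2=1/16$. Thus $\|\nabla\mathrm{hub}(v)\|<3$, so $\nabla\mathrm{hub}(v)=v$ and $\|v-\theta\|\le1/16$.

Put $\gamma=\cos\alpha$ and $\lambda=\lambda(\|e\|)$. Stationarity in $\alpha$ gives
$$|1-2\gamma^2-2\lambda\gamma|\le1/10.\tag{9}$$
The left side is at least $3/8$ when $|\gamma|\le1/4$, so $|\gamma|>1/4$. Also $|t|\le1+3\eta$, so $\cos t\ge1/2$. Therefore $\partial_tV_\theta=-\frac1{20}\gamma\cos t$ has absolute value greater than $1/160>3/1000$.

Suppose $\gamma<-1/4$. By (8), $h_*<-m+1\le0$. If $\lambda=1$, the left side of (9) would be $1+2|\gamma|(1-|\gamma|)\ge1$. Hence $\|e\|>1/32$.

Let $\hat e=v-s_*/m$, so that $\|\hat e+e\|\le3\eta\le\|e\|/2$. Lemma A.3(iii) with $s'=mv$, together with (7), gives
$$\langle\nabla_w\Phi_\theta,(\hat e,0,0)\rangle\le\kappa\langle\nabla_uV_\theta,\hat e\rangle\le-\kappa\|e\|/2.$$
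But the left side is at least $-2\epsilon_0\|e\|$, a contradiction.

Thus $\gamma>1/4$, and (8) gives $h_*>m-1$. Now (9) excludes $\lambda=-1$, so $\|e\|<1/16$. Consequently $\|s_*/m-\theta\|\le3\eta+1/8$ and $\|w-P(s_*,m)\|\le3\eta+2$. ∎

### A.3 Completing the proof of Lemma 3.1

**(i)** Since $g\ge0$ is $2$-smooth, $\|\nabla g\|^2\le4g$. The chain rule then shows that $\|\nabla G\|\le2\sqrt m$ and that $G$ is $4$-smooth. Also $G\ge0=G(0)$. The bounds on $V_\theta$ give the claim.

**(ii)** Let $\hat s(x)$ be the lexicographically first minimizer of $\|w-P(s,m)\|$ over $\|s\|\le4m$, and put $D(x)=\hat s(x)/m$.

If $s,s'$ lie in this ball and $\|s-s'\|\ge2^{-m/2}$, then (3) gives
$$\langle\varphi_k(s),\varphi_k(s')\rangle\le e^{-1/2}+\tau\le0.62\qquad(m/2\le k\le m).\tag{10}$$
For large $m_0$, it follows that
$$\|P(s,m)-P(s',m)\|^2\ge\tfrac{0.76}{64}\big(\tfrac m2-2\big)\ge\tfrac m{200}.$$

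Take $s_*$ from Lemma A.4, and let $\|x'-x\|\le\sqrt m/40$. By the definition of $\hat s$, for large $m_0$,
$$\|P(\hat s(x'),m)-P(s_*,m)\|\le2\big(3+\sqrt m/40\big)<\sqrt{m/200}.$$
Therefore
$$\|\hat s(x')-s_*\|<2^{-m/2}.\tag{11}$$
Apply (11) to both $x$ and $x'$ and divide by $m$. With Lemma A.4, this proves (ii).

**(iii)** Let $s_*,s_*'$ be given by Lemma A.4 for $x,x'$. If $\|s_*-s_*'\|<2^{-m/2}$, the conclusion follows from (11).

Otherwise, let $\bar P$ be the midpoint of $P(s_*,m)$ and $P(s_*',m)$. By (10), its blocks with $k\ge m/2$ have norm at most $0.9/8$. A point of $S$ with $h\le3m/4$ is at distance at least $m/4$ from $\bar P$. A point of $S$ with $h>3m/4$ has blocks of norm exactly $1/8$ for $m/2\le k\le3m/4-2$. Hence
$$\operatorname{dist}(\bar P,S)^2\ge(m/4-3)/80^2.$$

The point $(w+w')/2$ is within distance $3$ of $\bar P$. For large $m_0$, its distance to $S$ is thus at least $\sqrt m/200$. There we have $g\ge m/80000$ and $G\ge10^{-5}m$. Since $\kappa B_3\le10^{-6}$,
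$$\Phi_\theta\Big(\frac{x+x'}2\Big)\ge\Phi_\theta(0)+9\cdot10^{-6}m.$$
This proves (iii) with $c_0=10^{-6}$. ∎

## B Proofs of the lower bounds

**Proof of Lemma 3.2.** Let $E$ be the event (1), and put $k=\lceil M'\rceil+1\le3M'$. Form the stationary Markov chain
$$Y_0,\ \theta_1,\ Y_1,\ \dots,\ \theta_{2k},\ Y_{2k}$$
by sampling alternately from the posterior of $\theta$ and from the observation law. Each triple $(Y_{j-1},\theta_j,Y_j)$ has the law of $(Y,\theta,Y')$, and so does its reversal.

Apply $A$ to the even-indexed observations and $A'$ to the odd-indexed ones. Let $E_*$ be the event that (1) holds for all $2k$ triples.

Define the contraction $(\mathcal T\psi)(y')=\mathbb E[1_E\psi(Y)\mid Y'=y']$ on $L^2$ of the law of $Y$. The Markov property and Jensen's inequality for the spectral measure of $\mathcal T^*\mathcal T$ give
$$\mathbb P(E_*)=\langle1,(\mathcal T^*\mathcal T)^k1\rangle\ge\|\mathcal T1\|^{2k}\ge\mathbb P(E)^{2k}.$$

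On $E_*$, the triangle inequality gives
$$\|\theta_1-\theta_{2k}\|\le\tfrac14+\tfrac{2k}{12M'}+\tfrac14\le1.$$
The $\theta_j$ form a Gaussian autoregression with coefficient $1-1/M'$. So $\theta_1-\theta_{2k}$ is centered Gaussian with covariance
$$2\big(1-(1-1/M')^{2k-1}\big)I_p/p\ \succeq\ 2(1-e^{-2})I_p/p.$$
The standard bound $\mathbb P(\chi_p^2\le(1-t)p)\le e^{-pt^2/4}$ with $t=0.42$ gives $\mathbb P(E_*)\le e^{-p/23}$. Thus $\mathbb P(E)\le e^{-p/(46k)}\le e^{-p/(140M')}$. ∎

**Proof of Theorem 3.1.** Put $\mu=\kappa_0\epsilon/\epsilon_0$ and $M'=1+N\mu^2/\sigma^2\le CM$. Let $m=\lceil C_2\log M\rceil$, with an absolute $C_2$ large enough that $m\ge m_0$ and $2^{-m/2}\le1/(24M')$.

For small $c$, condition (2) ensures
$$m\le\frac{\epsilon_0^2H}{C_0^2},\qquad p:=\Big\lfloor\frac d{C_0m^2}\Big\rfloor\ge\frac d{2C_0m^2}.$$
With $\Phi$ from Lemma 3.1, define
$$\rho=\frac{\epsilon_0\Delta}{C_0m\epsilon},\qquad F(x,\xi)=\frac\Delta{C_0m}\Phi_\xi(x/\rho),\qquad\xi\sim\mathcal N\Big(\theta,\frac{\sigma^2}{\mu^2p}I_p\Big).$$
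The objective is $f_\theta=F(\cdot,\theta)$, and $\nabla f_\theta(x)=\frac\epsilon{\epsilon_0}\nabla\Phi_\theta(x/\rho)$.

Let $\|\theta\|\le3$. By Lemma 3.1(i), the initial gap of $f_\theta$ is at most $\Delta$, its smoothness constant is at most $C_0^2m\epsilon^2/(\epsilon_0^2\Delta)\le L$, and $\|\nabla f_\theta\|\le\sqrt{L\Delta}$. The gradient noise is $-\mu\Pi^\top(\xi-\theta)$, which has variance $\sigma^2$. So Assumptions 1–2 hold.

Draw $\theta\sim\mathcal N(0,I_p/p)$. For agents $i\ne j$, let $E_{ij}$ be the event that *some* pair of received strings makes the estimates $D(x_i/\rho)$ and $D(x_j/\rho)$ satisfy (1).

The two sample means have the law in Lemma 3.2, with $\nu^2=\sigma^2/(N\mu^2)$. The centered samples and $\mathcal R$ are independent of $\theta$ and these means. After conditioning on them and fixing the two strings, each estimate is a function of its own sample mean. A union bound over the strings gives
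$$\mathbb P(E_{ij})\le\beta:=4^be^{-p/(140M')}.\tag{12}$$

For small $c$ we have $2r\le\rho\sqrt m/40$. Suppose $\|\theta\|\le2$ and statement (i) fails. At most $n/4$ agents have $\|x_i-\bar x\|>2r$, so at least half of the ordered pairs of distinct agents contain no such agent. For each of these pairs, Lemma 3.1(ii), applied at $\bar x/\rho$, implies $E_{ij}$. Averaging (12) over pairs bounds the probability of this case by $2\beta$.

If $\|\theta\|\le2$ and statement (ii) fails, with $c\le c_0/C_0$, then Lemma 3.1(ii)–(iii) implies $E_{12}$.

Since $\mathbb P(\|\theta\|\le2)\ge3/4$, there is a fixed $\theta$ in this ball for which (i) or (ii) fails with probability at most $4\beta$. Finally, put $W=d/(M\log^2M)$. Then $p/(140M')\ge c_1W$ for an absolute $c_1>0$. If $c\le c_1/4$, then (2) gives
$$8\beta\le8^{b+1}e^{-c_1W}\le e^{-cW}.$$
This proves the theorem with a factor of $2$ to spare. ∎

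**Proof of Corollary 3.1.** Condition each gradient noise vector to have norm at most $2\sigma$. It remains centered, with variance at most $\sigma^2$. Each conditioning event has probability at least $\max\{3/4,\,1-e^{-p/2}\}$.

The event $E_{ij}$ involves only $2N$ samples. Its probability therefore grows by a factor of at most $2$ if $N=1$ or $p\ge2\log(4N)$. The spare factor absorbs this, which proves (i).

For (ii), use the conditioned instance with $N=1$, $\sigma=\zeta/4$ and accuracy $2\epsilon$, so that $M=2+64\epsilon^2/\zeta^2$. Give agent $i$ the function $f_i=F(\cdot,\xi_i)$.

Since $\|\xi_i-\theta\|\le2\sigma/\mu\le1$, all $\xi_i$ and their mean have norm at most $3$. Thus all $f_i$ and $f$ satisfy Assumption 1. Their gradients are within $\zeta/2$ of $\nabla f_\theta$. This gives the heterogeneity bound, and it shows that an $\epsilon$-stationary point of $f$ is $2\epsilon$-stationary for $f_\theta$. For small $c'$, the first condition in (2) holds, so a successful protocol must violate the second. ∎

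## C Proof of Theorem 3.2

**(i)** Let $y^t$ be exact gradient descent from $0$ with step $1/L$. The descent lemma gives
$$\mathbb E\|\nabla f(y^\iota)\|^2\le2L\Delta/T\le\epsilon^2/32.$$
The map $x\mapsto x-\nabla f(x)/L$ is $2$-Lipschitz, and it is nonexpansive if $f$ is convex. By Minkowski's inequality and induction,
$$\big(\mathbb E\|x_i^t-y^t\|^2\big)^{1/2}\le\frac{\Gamma\sigma}{L\sqrt K}\qquad(t\le T),$$
where $\Gamma=2^T$ in general and $\Gamma=T$ in the convex case.

Take $K=\lceil64\Gamma^2\sigma^2/\epsilon_r^2\rceil$, so the right side is at most $\epsilon_r/(8L)$. Both $\|\bar x^t-y^t\|^2$ and $\frac1n\|X_\perp^t\|^2$ are at most $\frac1n\sum_i\|x_i^t-y^t\|^2$. Hence
$$\mathbb E\Big[\frac{\|\nabla f(\bar x^\iota)\|^2}{\epsilon^2}+\frac{\|X_\perp^\iota\|^2}{nr^2}\Big]\le\frac2{32}+\frac2{64}+\frac1{64}<\frac18.$$
Markov's inequality proves the claim.

**(ii)** We use two published results.

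*Robust means* (Minsker, 2015). Let $\delta\le1/2$. From $K\ge C\log(1/\delta)$ i.i.d. vectors of variance at most $\sigma^2$, the geometric median of means has squared error at most $C\sigma^2\log(1/\delta)/K$ with probability at least $1-\delta$.

*Poisson matching* (Li and Anantharam, 2021, Lemma 1). Let $(U_k,\tau_k)$ be a Poisson process with intensity $\mathfrak m\otimes\mathrm{Leb}_{[0,\infty)}$, where $\mathfrak m$ is $\sigma$-finite. For a probability measure $P\ll\mathfrak m$, let $U_P$ be the $U_k$ minimizing $\tau_k/\frac{dP}{d\mathfrak m}(U_k)$. Then $U_P\sim P$, and for every probability measure $Q\ll\mathfrak m$,
$$\mathbb P(U_Q\ne U_P\mid U_P)\le\frac{dP/d\mathfrak m}{dQ/d\mathfrak m}(U_P).$$
Algorithm 1 uses a fresh process at each step, with $\mathfrak m$ equal to Lebesgue measure times counting measure on $\mathbb R^d\times\{0,1\}^\ell$.

Set $K=\lfloor N/T\rfloor$ and $\delta=1/(64nT)$. Let $\chi^2=C\sigma^2\log(1/\delta)/K$ be the robust error bound. The hypothesis on $N$ ensures $K\ge C\log(1/\delta)$ and $\chi^2\le\epsilon^2/64$.

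Suppose $x_i^t=x_1^t$ and both estimates have error at most $\chi$. Condition on the estimates, and let $p_1,p_i$ be the two Gaussian densities. Applying Poisson matching separately for each label gives
$$\mathbb P(z_i^t\ne z_1^t)\le2^{-\ell}\int\frac{p_1^2}{p_i}=2^{-\ell}e^{\|\hat g_1^t-\hat g_i^t\|^2/\varsigma^2}\le2^{-\ell}e^{4\chi^2/\varsigma^2}.$$
This is at most $\delta$ for $\ell=\lceil(4\chi^2/\varsigma^2+\log(1/\delta))/\log2\rceil$. So, except with probability $2nT\delta=1/32$, all estimates are accurate and all trajectories coincide. The message has length
$$T\ell=O\big(H\Lambda(1+dH/M)\big).$$

For agent 1, smoothness gives
$$f(x_1^{t+1})\le f(x_1^t)-\tfrac1{2L}\|\nabla f(x_1^t)\|^2+\tfrac1{2L}\|z_1^t-\nabla f(x_1^t)\|^2.$$
Let $\mathcal E$ be the event that all of this agent's estimates are accurate. Summing over $t$ and taking expectations gives
$$\mathbb E\big[1_{\mathcal E}\|\nabla f(x_1^\iota)\|^2\big]\le\frac{2L\Delta}T+2\chi^2+2d\varsigma^2\le\frac{3\epsilon^2}{32}.$$
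By Markov's inequality, the total failure probability is at most $3/32+1/32<1/4$. ∎
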